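# From One Gaussian to Two: Sample Amplification for Mixtures Is Nearly as Hard as Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample amplification asks for a map that turns $n$ i.i.d. draws from an unknown distribution into $n+1$ points that look like i.i.d. draws. For a single Gaussian and for binary product distributions, this takes only the square root of the number of samples needed for learning. Whether mixture models allow a similar saving has remained open, even for two components. We show that they do not. For $k\ge2$ and $d\gtrsim\log^4(kd)$, amplifying mixtures of $k$ Gaussians in $\mathbb R^d$ takes $\widetilde\Theta(kd)$ samples with identity covariances and $\widetilde\Theta(kd^2)$ samples with unknown covariances. Mixtures of two binary product distributions take $\widetilde\Theta(d)$ samples. For the symmetric mixture of two Gaussians we find the exact order, $\Theta(d/\log^2d)$. The lower bounds hold for computationally unbounded amplifiers. They follow from a pigeonhole argument and an analysis of single-site Gibbs resampling of the hidden labels.

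## 1 Introduction

Enlarging a dataset with synthetic points is a common use of generative models. Axelrod, Garg, Sharan and Valiant [1] formalized this task as *sample amplification*. An amplifier receives $n$ i.i.d. samples from an unknown member of a class of distributions. It must return a larger dataset that a verifier who knows the distribution cannot distinguish from a genuine one.

One way to amplify is to learn the distribution and draw from the estimate, but this can be wasteful. A $d$-dimensional Gaussian with unknown mean takes $\Theta(d)$ samples to learn and only $\Theta(\sqrt d)$ to amplify [1]. With unknown covariance, the two numbers are $\Theta(d^2)$ and $\Theta(d)$. Similar quadratic savings hold for discrete distributions and for many product models [1, 2].

The optimal amplifiers in high dimension rely on a sufficient statistic or on independent coordinates. Mixture models offer neither a useful sufficient statistic nor independence. To our knowledge, their amplification complexity was known only to lie between the bounds inherited from simpler classes and the cost of learning (Table 1). For two identity-covariance Gaussians, this leaves the whole range from $\sqrt d$ to $d$.

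*Question: Can a mixture of Gaussians be amplified from polynomially fewer samples than it takes to learn it?*

We prove that the answer is no as soon as there are two components.

### 1.1 Our Contributions

**Nearly Tight Lower Bounds:** We determine the amplification complexity of high-dimensional Gaussian mixtures up to logarithmic factors, with identity and with unknown covariances. We do the same for mixtures of two binary product distributions. In each case it matches the complexity of learning (Theorem 1).

**Exact Order for the Symmetric Mixture:** We give an amplifier for $\frac12\mathcal N(\theta,I)+\frac12\mathcal N(-\theta,I)$ that uses $O(d/\log^2d)$ samples (Theorem 2). This matches our lower bound up to a constant factor.

**A Technique for Latent-Variable Models:** The label that the verifier reads from an output point is, up to small noise, a linear form in the hidden labels of the input. With more outputs than inputs, one of these forms has no dominant coefficient. We show that such a form often fails to be a valid label.

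| Class | Earlier bounds | This paper |
|---|---|---|
| One Gaussian, identity covariance | $\Theta(\sqrt d)$ [1] | |
| One Gaussian, unknown covariance | $\Theta(d)$ [2] | |
| Symmetric mixture of two Gaussians | $\Omega(\sqrt d)$, $\widetilde O(d)$ | $\Theta(d/\log^2d)$ |
| $k$ Gaussians, identity covariances | $\Omega(\sqrt d+\sqrt k)$, $\widetilde O(kd)$ | $\widetilde\Theta(kd)$ |
| $k$ Gaussians, unknown covariances | $\Omega(d+\sqrt k)$, $\widetilde O(kd^2)$ | $\widetilde\Theta(kd^2)$ |
| Two binary product distributions | $\Omega(\sqrt d)$, $\widetilde O(d)$ | $\widetilde\Theta(d)$ |

*Table 1: Samples needed to produce one additional sample, for $k\ge2$ and $d\gtrsim\log^4(kd)$. For mixtures, the earlier lower bounds come from a single component or a discrete distribution [1, 2], and the earlier upper bounds come from learning [3, 4].*

### 1.2 Related Works

We discuss the closest results here and the origins of our tools in Appendix A.

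**Amplifiers.** After [1], the paper [2] gave two general constructions. One transforms a sufficient statistic. The other learns the distribution in $\chi^2$ divergence and shuffles synthetic points into the data, coordinate by coordinate for product models. Our Theorem 2 uses their shuffling argument and a variant of their Gaussian amplifier.

**Lower Bounds.** The lower bounds of [1, 2] draw the distribution from a prior, as ours do. For one Gaussian, [1] proves an $\Omega(d/\log d)$ bound against amplifiers that must keep every input point unchanged. Unrestricted amplification is known to be as hard as learning for a low-rank Gaussian model [2] and for parities [5]. In both, the data lie in an unknown subspace, whereas our hard distributions have full support. Risteski and Vuong [6] obtain computational hardness for certain Ising models. Our bounds are information-theoretic.

## 2 Preliminaries

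This section defines the problem and records the facts about Ising measures that we use.

### 2.1 Sample Amplification

For a class $\mathcal P$, let
$$\varepsilon^*(\mathcal P,n)=\inf_T\sup_{P\in\mathcal P}\mathrm{TV}\big(T(P^{\otimes n}),P^{\otimes(n+1)}\big),$$
where $T$ ranges over randomized maps from $n$ points to $n+1$ points. Following [2], the *amplification complexity* $n^*(\mathcal P)$ is the least $n$ with $\varepsilon^*(\mathcal P,n)\le0.1$. Producing more than one extra point is at least as hard, since points can be discarded.

Appending a draw from any estimator $\hat P$ shows that
$$\varepsilon^*(\mathcal P,n)\le\sup_{P\in\mathcal P}\mathbb E\,\mathrm{TV}(\hat P,P).\tag{1}$$

We study four classes:

- $\mathcal S_d$: the mixtures $\frac12\mathcal N(\theta,I_d)+\frac12\mathcal N(-\theta,I_d)$ with $\theta\in\mathbb R^d$;
- $\mathcal I_{k,d}$: mixtures of at most $k$ identity-covariance Gaussians in $\mathbb R^d$;
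- $\mathcal G_{k,d}$: mixtures of at most $k$ arbitrary Gaussians in $\mathbb R^d$;
- $\mathcal B_d$: mixtures of two product distributions on $\{\pm1\}^d$.

### 2.2 Gibbs Conditionals of Ising Measures

For a symmetric matrix $J$ with zero diagonal, let $\nu_J(s)\propto\exp(\frac12s^\top Js)$ on $\{\pm1\}^N$. The conditional mean of coordinate $t$ given the others is $\mu_t(s)=\tanh((Js)_t)$.

Write $\partial_tf(s)=\frac12\big(f(s^{t\to+1})-f(s^{t\to-1})\big)$. Every function $f$ is affine in $s_t$ with slope $\partial_tf$. Conditioning on the other coordinates therefore gives
$$\mathbb E[(s_t-\mu_t)f]=\mathbb E[(1-\mu_t^2)\,\partial_tf].\tag{2}$$

Eldan, Koehler and Zeitouni [7, Theorem 1] prove the following. If $0\preceq A\prec I$, then the measure proportional to $\exp(\frac12s^\top As)$ satisfies $(1-\|A\|)\operatorname{Var}f\le\sum_t\mathbb E\operatorname{Var}(f\mid s_{-t})$. If $\|J\|\le\tau<1/2$, taking $A=J+\tau I$ yields
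$$\operatorname{Var}_{\nu_J}f\le\frac1{1-2\tau}\,\mathbb E\sum_t(\partial_tf)^2.\tag{3}$$

### 2.3 List of Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\circ$ for the entrywise product. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. A tilde also hides powers of $\log(kd)$. Logarithms are natural.

## 3 Lower Bounds for Amplifying Mixtures

We first describe the hard instances and the verifier, then compute the relevant posterior and state the main theorem.

### 3.1 The Hard Instances and the Verifier

Set
$$L=\log(kd),\qquad\eta=10^{-3},\qquad K=200L/\eta^2,\qquad\ell=\lfloor k/2\rfloor.$$
Each sample has a hidden *group* $g\in\{1,\dots,\ell\}$ and a hidden *sign* $s\in\{\pm1\}$, independent and uniform. The groups have parameters $\theta_1,\dots,\theta_\ell\in\mathbb R^p$, drawn independently from a prior. Each instance also specifies a feature map $\phi$ into $\mathbb R^p$.

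**(a) Identity covariances.** Let $p=d-1$ and $\theta_g\sim\mathcal N(0,\frac KpI_p)$. A sample is $x=(x_0,v)$ with $v=s\theta_g+w$. Put $\phi(x)=v$.

**(b) Unknown covariances.** Let $q=\lfloor(d-1)/2\rfloor$, $p=q^2$ and $\theta_g\sim\mathcal N(0,\frac KpI_p)$. Write $\theta_g=\mathrm{vec}(\Theta_g)$ for a $q\times q$ matrix $\Theta_g$. A sample is $x=(x_0,u,v)$ with $u\sim\mathcal N(0,I_q)$ and $v=s\Theta_gu+w$. If $d$ is even, add one independent $\mathcal N(0,1)$ coordinate. Put $\phi(x)=\mathrm{vec}(vu^\top)$.

In both cases $w$ is independent standard Gaussian noise, and $x_0\sim\mathcal N(10L(g-1),1)$ is a *tag* for the group. Given $(g,s)$, the sample is Gaussian. Hence (a) lies in $\mathcal I_{k,d}$ and (b) lies in $\mathcal G_{k,d}$. For $k=2$, instance (a) lies in $\mathcal S_d$.

**(c) Binary products.** Let $k=2$ and $p=d$, so there is a single parameter $\theta$. Its coordinates $\theta^i$ are independent with density proportional to $e^{-pz^2/(2K)}\cosh^nz$, where $n$ is the input size. Given $s$, a point $x\in\{\pm1\}^d$ has probability $\prod_ie^{s\theta^ix^i}/(2\cosh\theta^i)$. Put $\phi(x)=x$.

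> **Algorithm 1: The verifier**
>
> **Input:** parameters $\theta_1,\dots,\theta_\ell$ and points $y_1,\dots,y_{n+1}$.
>
> 1. Assign each point to the group with the nearest tag mean. If $\ell=1$, assign all points to group 1.
> 2. *Spectral test.* For each group $g$, let $\Psi_g$ be the matrix whose rows are the features of its points. Reject if $\|\Psi_g\|^2>(1+\eta)p$ for some $g$.
> 3. *Label test.* Reject if a point $y$ in some group $g$ has $|\langle\theta_g,\phi(y)\rangle|/K\notin[1-\eta,1+\eta]$.
> 4. Otherwise accept.

### 3.2 Computing the Posterior of the Hidden Signs

Condition on the $n$ input samples and their groups. The posterior then factorizes over groups. Fix a group with parameter $\theta$, samples $x_1,\dots,x_N$ and signs $s\in\{\pm1\}^N$. Let $\Phi\in\mathbb R^{N\times p}$ have rows $\phi(x_t)$.

Multiplying the prior by the likelihood shows that the posterior of $(\theta,s)$ is proportional to
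$$\exp\Big(-\frac p{2K}\|\theta\|^2-\frac12\theta^\top H\theta+\langle\theta,\Phi^\top s\rangle\Big).$$
Here $H=NI$ in (a), and $\theta^\top H\theta=\sum_t\|\Theta u_t\|^2$ in (b). In (c), the factors $\cosh^n$ cancel the normalizers of the likelihood, so $H=0$.

In every case $H$ is positive semidefinite and does not depend on $s$. With $\Gamma=(\frac pKI+H)^{-1}$, completing the square gives
$$\theta\mid s\sim\mathcal N(\Gamma\Phi^\top s,\Gamma),\qquad\mathbb P(s)\propto\exp\big(\tfrac12s^\top\Phi\Gamma\Phi^\top s\big).\tag{4}$$
Consequently, for any fixed point $y$,
$$\frac{\langle\theta,\phi(y)\rangle}K=\langle r(y),s\rangle+\zeta(y),\qquad r(y)=\frac{\Phi\Gamma\phi(y)}K,\tag{5}$$
where $\zeta(y)$ is a centered Gaussian with variance $\phi(y)^\top\Gamma\phi(y)/K^2$. Thus the label of an output point is essentially linear in $s$, however the amplifier computed that point.

### 3.3 The Amplification Complexity of Mixtures

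**Theorem 1 (Lower bounds).** *There are absolute constants $c,C>0$ with the following property. Let $k\ge2$, $L=\log(kd)$ and $d\ge CL^4$. Then $\varepsilon^*(\mathcal P,n)\ge2/5$ in each of these cases:*

- *(a) $\mathcal P=\mathcal I_{k,d}$ and $n\le ckd/L^2$. For $k=2$, one may take $\mathcal P=\mathcal S_d$.*
- *(b) $\mathcal P=\mathcal G_{k,d}$ and $n\le ckd^2/L^4$.*
- *(c) $\mathcal P=\mathcal B_d$, $k=2$ and $n\le cd/L^2$.*

These bounds are tight up to logarithms. By [3], mixtures of $k$ Gaussians can be learned to TV error $0.05$ with probability $0.95$ from $\widetilde O(kd^2)$ samples, and from $\widetilde O(kd)$ samples when the covariances are diagonal. Rounding the parameters of $\mathcal B_d$ gives a $0.01$-cover of size $d^{O(d)}$, so minimum-distance selection [4] learns it from $O(d\log d)$ samples. By (1), in the range of Theorem 1,
$$n^*(\mathcal I_{k,d})=\widetilde\Theta(kd),\qquad n^*(\mathcal G_{k,d})=\widetilde\Theta(kd^2),\qquad n^*(\mathcal B_d)=\widetilde\Theta(d).$$

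The law of the hidden variable is essential. Replace the sign in $\mathcal S_d$ by a standard Gaussian, which leaves the mean and covariance unchanged. The data matrix becomes $z\theta^\top+W$ with $z\sim\mathcal N(0,I_n)$. Append a row of pure noise and multiply on the left by a uniformly random orthogonal matrix. The result differs from a genuine dataset only in the law of $\|z\|^2$. Its error is therefore at most $\mathrm{TV}(\chi_n^2,\chi_{n+1}^2)=O(n^{-1/2})$ in every dimension.

### 3.4 Proof Sketch of Theorem 1

The complete proof is in Appendix B. It has three steps.

**Step 1: Genuine data pass (Lemma 1).** Since $K$ is a large multiple of $L$, a verifier who knows $\theta$ reads a value close to $\pm1$ from every genuine point. Since each group has far fewer than $p$ points, their features are nearly orthogonal.

**Step 2: Some output has an unreliable label (Lemmas 2 and 3).** Near-orthogonality makes the posterior of the signs a weakly coupled Ising measure. Some group has more outputs than inputs, and the spectral test allows each input sign to dominate at most one output. Hence some output has $\|r(y)\|_\infty\le3/4$.

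If $r(y)$ has a coefficient of moderate size, flipping the corresponding sign turns a valid label into an invalid one. If all coefficients are tiny, identity (2) shows that $\langle r(y),s\rangle$ often lies well inside $(-1,1)$.

**Step 3: Comparing acceptance probabilities.** Genuine data are accepted with probability at least $0.99$, and amplified data with probability at most $0.55$.

## 4 A Matching Amplifier for the Symmetric Mixture

The hard instance in $\mathcal S_d$ has $\log d\lesssim\|\theta\|^2\lesssim\sqrt{d/n}$. The first inequality lets the verifier read every sign, and the second prevents the amplifier from doing so. This window closes when $n$ is of order $d/\log^2d$, and amplification then becomes possible.

Let $b=\lceil C_0d/\log^2d\rceil$ for a large absolute constant $C_0$, and let $M=\lceil\log^3d\rceil$. Fix an orthogonal matrix $Q$ of order $M+1$ that maps $(1,\dots,1,0)/\sqrt M$ to $(1,\dots,1)/\sqrt{M+1}$.

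> **Algorithm 2: Amplifier for $\mathcal S_d$**
>
> **Input:** batches $B_1,B_2,B_3$ of $b$ samples each. Any further samples are returned unchanged.
>
> 1. Let $e$ be a top unit right singular vector of the matrix with rows $B_1$.
> 2. Set $\hat\alpha=\big(\frac1b\sum_{x\in B_2}\langle e,x\rangle^2-1\big)_+^{1/2}$.
> 3. If $\hat\alpha<2$, insert a draw from $\mathcal N(0,I_d)$ at a uniformly random position of $B_3$, and go to line 7.
> 4. Select the first $M$ points of $B_3$ with $\langle e,x\rangle\ge\sqrt{\log d}$. If there are fewer, append $0$ and go to line 7.
> 5. Let $z_1,\dots,z_M$ be their projections onto $e^\perp$, and draw a standard Gaussian $z_{M+1}$ on $e^\perp$. Set $z_i'=\sum_jQ_{ij}z_j$. Replace $z_i$ by $z_i'$ in the selected points.
> 6. Append $\sigma(z_{M+1}'+\xi e)$ to $B_3$, where $\sigma$ is a uniform sign and $\xi\sim\mathcal N(\hat\alpha,1)$.
> 7. Return $B_1,B_2,B_3$.

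**Theorem 2 (Upper bound).** *For $n\ge3b$, Algorithm 2 has error $O(1/\sqrt{\log d})$ uniformly over $\mathcal S_d$. Consequently, $n^*(\mathcal S_d)=\Theta(d/\log^2d)$.*

The proof is in Appendix C. Learning $\mathcal S_d$ takes $\Omega(d)$ samples even when the signs are revealed. Amplification is therefore cheaper than learning for this class, but only by logarithmic factors.

## 5 Conclusion

The quadratic advantage of amplification over learning disappears when a Gaussian or a binary product distribution is replaced by a mixture of two. We determined the complexity for high-dimensional Gaussian mixtures up to logarithms, and for the symmetric mixture up to constants. The exact logarithmic factors for the other classes remain open. We also do not know whether the error $2/5$ in Theorem 1 can be replaced by any constant below one.

## References

[1] B. Axelrod, S. Garg, V. Sharan, G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. *ICML*, 2020.

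[2] B. Axelrod, S. Garg, Y. Han, V. Sharan, G. Valiant. On the statistical complexity of sample amplification. *Annals of Statistics*, 2024.

[3] H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *Journal of the ACM*, 2020.

[4] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[5] N. Bansal, M. C. Caro, G. Mahajan. Cloning is as hard as learning for stabilizer states. arXiv:2604.15269, 2026.

[6] A. Risteski, T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.

[7] R. Eldan, F. Koehler, O. Zeitouni. A spectral condition for spectral gap: Fast mixing in high-temperature Ising models. *Probability Theory and Related Fields*, 2022.

[8] E. Friedgut, G. Kalai, A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Advances in Applied Mathematics*, 2002.

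[9] S. Chatterjee. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 2007.

[10] J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability*, 2005.

[11] J. Banks, C. Moore, R. Vershynin, N. Verzelen, J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory*, 2018.

[12] E. Mammen. The statistical information contained in additional observations. *Annals of Statistics*, 1986.

[13] V. Feldman, S. Kale, M. Majid, K. Talwar. Data-dependent probability estimation via sample amplification. arXiv:2611.28399, 2026.

[14] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

[15] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

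[16] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

# Appendix

## A Additional Related Works

**Linear Forms in Random Signs.** Friedgut, Kalai and Naor [8] show that a nearly Boolean linear function of independent signs is close to a function of one coordinate. Lemma 3 is a statement of this kind for weakly dependent signs. Its proof uses the Gibbs-resampling form of Stein's method, as in Chatterjee [9].

**Clustering Thresholds.** The scale $\|\theta\|^2\asymp\sqrt{d/n}$ is the spectral threshold of [10]. Its role in clustering is studied in [11]. We need control of the posterior in a direction chosen after seeing the data, which is why we use the Poincaré inequality (3).

**The Value of Extra Observations.** Amplification error is the Le Cam deficiency between experiments with $n$ and $n+1$ observations, a quantity studied classically in [12]. A recent application of amplification to data-dependent estimation appears in [13].

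## B Proof of Theorem 1

Let $c_0>0$ be a small absolute constant. Put $N_0=c_0p/L^2$ in cases (a) and (c), and $N_0=c_0p/L^4$ in case (b). Constants hidden in $\lesssim$ do not depend on $c_0$.

After fixing $c_0$, we choose $c$ small and $C$ large. The hypotheses of the theorem then give
$$n+1\le\ell N_0/2,\qquad60L\le N_0\le p.$$
In case (b) they also give $q\ge L^4/c_0$, and hence $N_0\ge q$.

Call a group *regular* if its matrices from Section 3.2 satisfy
$$\|\Phi\Phi^\top-pI\|\le\eta p/K,\qquad\|H\|\le\eta p/K^2.\tag{6}$$
Empty groups are regular. A regular group has $\|\Phi\|^2\le(1+\eta)p$.

### B.1 Step 1: Genuine Data Pass

**Lemma 1.** *Draw the parameters from the prior, and then draw $n$ or $n+1$ samples. With probability at least $0.99$, Algorithm 1 assigns every sample to its true group, every sample passes the label test, and every group is regular.*

The proof is in Appendix D.1. In particular, $n+1$ genuine samples are accepted with probability at least $0.99$.

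### B.2 Step 2: Some Output Has an Unreliable Label

**Lemma 2.** *Consider a regular group with $N$ input samples.*

1. *The posterior of its signs is $\nu_J$ for a matrix with $\|J\|\le6\eta$.*
2. *Among any $N'>N$ points whose feature matrix satisfies $\|\Psi\|^2\le(1+\eta)p$, some point $y$ has $\|r(y)\|\le1+\eta$, $\|r(y)\|_\infty\le3/4$ and $\operatorname{Var}\zeta(y)\le2/K$.*

**Lemma 3.** *Let $0<\tau\le0.01$, $\|J\|\le\tau$, $\|r\|\le1+\tau$ and $\|r\|_\infty\le3/4$. Then*
$$\mathbb P_{s\sim\nu_J}\big(|\langle r,s\rangle|\in[1-\tau,1+\tau]\big)\le\tfrac12+5\tau.$$

These are proved in Appendices D.2 and D.3. When $N=0$, the vector $r$ is empty and $\langle r,s\rangle=0$.

### B.3 Step 3: Comparing Acceptance Probabilities

Fix any amplifier. Draw the parameters from the prior, draw the input $X$, and let $Y$ be the output. Condition on $X$, the true groups of its points, and $Y$. Since $Y$ depends only on $X$ and independent randomness, the posterior is still (4).

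Suppose that all input groups are regular and that $Y$ passes the spectral test. Both events are determined by the conditioning. There are $n+1$ outputs and $n$ inputs, so some group $g$ is assigned more outputs than it has inputs. Let $y$ be the output in this group given by Lemma 2. The choices of $g$ and $y$ are also determined by the conditioning.

By Chebyshev's inequality,
$$\mathbb P(|\zeta(y)|>\eta)\le\frac2{K\eta^2}\le0.01.$$
If $|\zeta(y)|\le\eta$ and $y$ passes the label test, then (5) gives $|\langle r(y),s\rangle|\in[1-2\eta,1+2\eta]$. By Lemma 3 with $\tau=6\eta$, this has probability at most $0.53$. The conditional acceptance probability is therefore at most $0.54$.

By Lemma 1, some input group is irregular with probability at most $0.01$. Hence $Y$ is accepted with probability at most $0.55$, against at least $0.99$ for genuine data. Both probabilities are averages over the same prior. For some value of the parameters they must differ by at least $0.44$. For that distribution, the amplifier has TV error greater than $2/5$. ∎

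## C Proof of Theorem 2

Let $P\in\mathcal S_d$ have parameter $\theta$, and take $d$ sufficiently large. Since $\theta$ and $-\theta$ give the same distribution, after fixing $B_1$ we may assume $\alpha:=\langle e,\theta\rangle\ge0$. Put $\theta_\perp=\theta-\alpha e$.

**Lemma 4.** *With probability $1-O(b^{-1/20})$ over $B_1$ and $B_2$, the following hold:*

1. *$\|\theta_\perp\|^2\le\log^2d$.*
2. *If $\|\theta\|^2\ge\frac12\log d$, then $\alpha\ge3$.*
3. *$|\hat\alpha-\alpha|\le b^{-1/5}$.*

The proof is in Appendix D.4. The batches $B_1$ and $B_2$ are returned unchanged. It thus suffices to fix them on this event and compare the law of the modified $B_3$ with $P^{\otimes(b+1)}$.

**The case $\hat\alpha<2$.** Here $\alpha<3$, so $\|\theta\|^2<\frac12\log d$. The density of $\mathcal N(0,I_d)$ relative to $P$ is
$$f(x)=\frac{\exp(\|\theta\|^2/2)}{\cosh\langle\theta,x\rangle}\le d^{1/4}.$$
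The output has density $\frac1{b+1}\sum_if(x_i)$ relative to $P^{\otimes(b+1)}$. Its $\chi^2$ divergence from that law is $\operatorname{Var}_P(f)/(b+1)\le d^{1/4}/b$. The TV error is therefore $O(d^{-1/4})$.

**The case $\hat\alpha\ge2$.** Here $\alpha\ge1$. Let $a_t=\langle e,x_t\rangle$ for $x_t\in B_3$. Each $a_t$ exceeds $\sqrt{\log d}$ with probability at least $\frac12\mathbb P(\mathcal N(0,1)\ge\sqrt{\log d})\ge d^{-2/3}$. By a Chernoff bound, line 4 finds $M$ points except with probability $O(1/d)$.

Condition on all the $a_t$ and on the unselected points. The projections of the selected points are independent, with laws
$$(1-\delta_t)\mathcal N(\theta_\perp,I)+\delta_t\mathcal N(-\theta_\perp,I),\qquad\delta_t=\frac1{1+\exp(2\alpha a_t)}\le\exp(-2\sqrt{\log d}),$$
on $e^\perp$. Their joint law $\Pi$ is within $\delta:=M\exp(-2\sqrt{\log d})$ of $\mathcal N(\theta_\perp,I)^{\otimes M}$.

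Under the latter law, $z_1',\dots,z_{M+1}'$ are i.i.d. $\mathcal N\big(\sqrt{M/(M+1)}\,\theta_\perp,I\big)$. Their KL divergence from $\mathcal N(\theta_\perp,I)^{\otimes(M+1)}$ is
$$\tfrac12\big(\sqrt{M+1}-\sqrt M\big)^2\|\theta_\perp\|^2\le\frac{\|\theta_\perp\|^2}{8M}\le\frac1{8\log d}.$$
By Pinsker's inequality and the triangle inequality, the actual law of $(z_1',\dots,z_{M+1}')$ is within $2\delta+1/\sqrt{\log d}$ of $\Pi\otimes\mathcal N(\theta_\perp,I)$. Replacing the law of $\xi$ by $\mathcal N(\alpha,1)$ costs at most $b^{-1/5}$ more.

After these replacements, the $b$ old points have their true law and the new point is an independent draw from $P$. The total error is $O(1/\sqrt{\log d})$. Together with Theorem 1(a), this gives $n^*(\mathcal S_d)=\Theta(d/\log^2d)$. ∎

## D Proofs of Auxiliary Lemmas

We use three standard inequalities.

**Sample covariance** [14, Theorem 5.39 and Remark 5.40]. Let $A\in\mathbb R^{N\times m}$ have i.i.d. columns $A_i$ with second moment $\Sigma$, and suppose $\mathbb Ee^{\langle a,A_i\rangle}\le e^{\|a\|^2}$ for all $a$. With probability at least $1-2e^{-t}$,
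$$\|AA^\top-m\Sigma\|\lesssim\sqrt{m(N+t)}+N+t.\tag{7}$$
The case $N=1$ includes $\chi^2$ concentration.

**Matrix Bernstein** [15, Theorem 1.4]. Let $E_i$ be independent, centered, symmetric $N\times N$ matrices with $\|E_i\|\le B$ and $\|\sum_i\mathbb EE_i^2\|\le V$. With probability at least $1-2Ne^{-t}$,
$$\Big\|\sum_iE_i\Big\|\lesssim\sqrt{Vt}+Bt.\tag{8}$$

**Strong log-concavity** [16, Chapter 5]. If a real random variable has density $\rho$ with $-(\log\rho)''\ge1/(2\gamma)$, then every 1-Lipschitz function $f$ satisfies
$$\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\gamma\lambda^2}\quad\text{for all real }\lambda.\tag{9}$$

### D.1 Proof of Lemma 1

Write "w.h.p." for a failure probability of $O(e^{-10L})$. We use $O(kd^3)=O(e^{3L})$ such estimates. Case (c) also uses one event of failure probability $O(1/d)$. For large $C$, the total is below $0.01$.

**Group sizes and tags.** Each group size is binomial with mean at most $N_0/2$. It exceeds $N_0$ with probability at most $e^{-N_0/6}\le e^{-10L}$. We condition on the groups and assume all sizes are at most $N_0$. W.h.p., each tag is within $5L$ of its mean, so each point is assigned correctly.

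**Label test in (a) and (b).** For a sample in group $g$, let $z=\theta_g$ in (a) and $z=\Theta_gu$ in (b). Then
$$\langle\theta_g,\phi(x)\rangle=s\|z\|^2+\langle z,w\rangle.$$
In (a), $\|z\|^2/K$ has the law of $\chi_p^2/p$. In (b), it is a product of two independent copies of $\chi_q^2/q$. Thus, w.h.p.,
$$\big|\|z\|^2-K\big|\le\eta K/2,\qquad|\langle z,w\rangle|\le\sqrt{20L}\,\|z\|\le\sqrt{40KL}\le\eta K/2.$$
The label test follows.

**Regularity in (a).** For a group of size $N$ we have $\Phi=s\theta^\top+W$, with $W$ standard Gaussian. Hence
$$\Phi\Phi^\top-pI=(WW^\top-pI)+\|\theta\|^2ss^\top+s(W\theta)^\top+(W\theta)s^\top.$$
By (7), w.h.p. $\|WW^\top-pI\|\lesssim\sqrt{pN_0}$, $\|\theta\|^2\le2K$ and $\|W\theta\|^2\lesssim KN_0$. Therefore
$$\|\Phi\Phi^\top-pI\|\lesssim\sqrt{pN_0}+KN_0\lesssim\sqrt{c_0}\,p/L.\tag{10}$$
Also $\|H\|=N\le c_0p/L^2$. Since $K/L$ is an absolute constant, (6) holds for small $c_0$.

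**Regularity in (b).** Let $U,W\in\mathbb R^{N\times q}$ have rows $u_t,w_t$. W.h.p.,
$$\|U\|^2\lesssim N_0,\qquad\max_{t,i}W_{ti}^2\lesssim L,\qquad\max_t\big|\|u_t\|^2\|w_t\|^2-p\big|\lesssim p\sqrt{L/q}.$$
In particular, $\|H\|=\|U\|^2\lesssim c_0p/L^4$.

Write $\Phi=\Phi_0+\Phi_1$, where $\Phi_0$ has rows $\mathrm{vec}(w_tu_t^\top)$ and $\Phi_1$ has rows $\mathrm{vec}(s_t\Theta u_tu_t^\top)$. Then
$$\Phi_0\Phi_0^\top=\sum_{i=1}^qZ_i,\qquad Z_i=D_iUU^\top D_i,\qquad D_i=\mathrm{diag}(W_{1i},\dots,W_{Ni}).$$

Condition on $U$ and on the absolute values $|W_{ti}|$, so that only independent uniform signs remain. The $Z_i$ are independent and satisfy $0\preceq Z_i\preceq BI$ with $B\lesssim LN_0$. Moreover,
$$\sum_i\mathbb EZ_i=\mathrm{diag}\big(\|u_t\|^2\|w_t\|^2\big),\qquad\sum_i\mathbb E(Z_i-\mathbb EZ_i)^2\preceq B\sum_i\mathbb EZ_i\preceq2BpI.$$
Applying (8) with $t=12L$ gives, w.h.p.,
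$$\|\Phi_0\Phi_0^\top-pI\|\lesssim L\sqrt{pN_0}+L^2N_0+p\sqrt{L/q}\lesssim\sqrt{c_0}\,p/L.$$

Next, $\Phi_1\Phi_1^\top=A\circ UU^\top$, where $A$ is the Gram matrix of the vectors $s_t\Theta u_t$. By the Schur product theorem, $A\circ(\|U\|^2I-UU^\top)\succeq0$. The label estimate gave $A_{tt}\le2K$, so
$$\|\Phi_1\|^2\le2K\|U\|^2\lesssim c_0p/L^3.$$
It follows that
$$\|\Phi\Phi^\top-\Phi_0\Phi_0^\top\|\le2\|\Phi_0\|\|\Phi_1\|+\|\Phi_1\|^2\lesssim\sqrt{c_0}\,p/L.$$
Thus (6) holds for small $c_0$.

**Label test in (c).** Put $\gamma=K/d$. For small $c_0$ we have $\gamma(n+1)\le\eta/10$. Let $z$ be one coordinate of $\theta$. Its density $\rho$ is even and satisfies $-(\log\rho)''\ge1/\gamma-n\ge1/(2\gamma)$. Hence (9) applies, and $\mathbb Ez^4\lesssim\gamma^2$.

Integration by parts gives $\mathbb Ez^2=\gamma+\gamma n\,\mathbb E[z\tanh z]$. Since $0\le z\tanh z\le z^2$, we get
$$\gamma\le\mathbb Ez^2\le\gamma/(1-\gamma n).$$
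Also $z\tanh z\ge z^2-z^4/3$. By Chebyshev's inequality, with probability $1-O(1/d)$,
$$\|\theta\|^2\le2K,\qquad\Big|\sum_i\theta^i\tanh\theta^i-K\Big|\le\eta K/2.$$
Given $\theta$ and $s$, the mean of $\langle\theta,x\rangle$ is $s\sum_i\theta^i\tanh\theta^i$. By Hoeffding's inequality, its deviation is w.h.p. at most $\sqrt{20L}\,\|\theta\|\le\eta K/2$. The label test follows.

**Regularity in (c).** Here $H=0$ and $N\in\{n,n+1\}$. Condition only on the signs $s$. The $d$ columns $\Phi^i$ of $\Phi$ are i.i.d. with second moment
$$\Sigma=I+\kappa(ss^\top-I),\qquad\kappa=\mathbb E\tanh^2z\le2\gamma.$$
Thus $d\|\Sigma-I\|\le2KN_0$. By Hoeffding's lemma and (9),
$$\mathbb Ee^{\langle a,\Phi^i\rangle}\le e^{\|a\|^2/2}\,\mathbb Ee^{\langle a,s\rangle\tanh z}\le e^{(1/2+\gamma N)\|a\|^2}\le e^{\|a\|^2}.$$
So (7) yields (10) again, and (6) follows. ∎

### D.2 Proof of Lemma 2

We have $\|\Gamma\|\le K/p$ and $\frac KpI-\Gamma=\frac KpH\Gamma$. By (6),
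$$\|\Phi\Gamma\Phi^\top-KI\|\le\frac Kp\|\Phi\Phi^\top-pI\|+\|\Phi\|^2\frac{K^2}{p^2}\|H\|\le3\eta.$$
Let $J$ be the off-diagonal part of $\Phi\Gamma\Phi^\top-KI$. Removing the diagonal at most doubles the norm, so $\|J\|\le6\eta$. Diagonal entries do not affect the law of $s$ in (4). This proves the first claim.

For the second, the vectors $r(y)$ are the rows of the $N'\times N$ matrix $R=\Psi\Gamma\Phi^\top/K$, and
$$\|R\|\le\|\Psi\|\|\Phi\|/p\le1+\eta.$$
Every row and every column of $R$ therefore has norm at most $1+\eta$. Since $2(3/4)^2>(1+\eta)^2$, each column has at most one entry exceeding $3/4$ in absolute value. There are more rows than columns, so some row has no such entry. Finally,
$$\operatorname{Var}\zeta(y)\le\|\Psi\|^2\|\Gamma\|/K^2\le2/K.\qquad∎$$

### D.3 Proof of Lemma 3

We first show that the vector $\mu=(\mu_t)$ of conditional means is small in every fixed direction:
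$$\mathbb E|\langle a,\mu\rangle|\le2\tau\|a\|\quad\text{for all }a\in\mathbb R^N.\tag{11}$$

Let $f=\langle a,\mu\rangle$. It is odd in $s$, so $\mathbb Ef=0$. Flipping $s_i$ changes $(Js)_t$ by $-2J_{ti}s_i$. Let $D=\mathrm{diag}(1-\mu_t^2)$. Taylor's theorem with $|\tanh''|\le1$ gives
$$|\partial_if|\le|(JDa)_i|+\sum_tJ_{it}^2|a_t|.$$
The symmetric nonnegative matrix $J\circ J$ has row sums at most $\tau^2$, so its norm is at most $\tau^2$. Hence $\sum_i(\partial_if)^2\le(\tau+\tau^2)^2\|a\|^2$. By (3), $\mathbb Ef^2\le4\tau^2\|a\|^2$, which proves (11).

Now put $Z=\langle r,s\rangle$ and $A=[-1-\tau,-1+\tau]\cup[1-\tau,1+\tau]$.

**Case 1: $|r_t|>\tau$ for some $t$.** Given $s_{-t}$, the two possible values of $Z$ differ by $2|r_t|\in(2\tau,3/2]$. Two points of $A$ are at distance at most $2\tau$ or at least $2-2\tau>3/2$. So at most one of the two values lies in $A$. By (11) applied to a coordinate vector,
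$$\mathbb P(Z\in A)\le\mathbb E\,\frac{1+|\mu_t|}2\le\frac12+\tau.$$

**Case 2: $\|r\|_\infty\le\tau$.** Let $\pi=\mathbb P(|Z|\ge1-\tau)$, and let $F$ clip its argument to $[-(1-3\tau),1-3\tau]$. Flipping one sign moves $Z$ by at most $2\tau$, which leaves $F(Z)$ unchanged when $|Z|\ge1-\tau$. Thus
$$|\partial_tF(Z)|\le|r_t|\,\mathbf 1\{|Z|<1-\tau\}.$$
Apply (2) to $F(Z)$, multiply by $r_t$ and sum over $t$. Using $|F|\le1$ and (11), we obtain
$$\mathbb E[ZF(Z)]\le\|r\|^2(1-\pi)+\mathbb E|\langle r,\mu\rangle|\le1-\pi+6\tau.$$
On the other hand, $ZF(Z)$ is always nonnegative, and it is at least $1-4\tau$ when $|Z|\ge1-\tau$. So $\mathbb E[ZF(Z)]\ge\pi-4\tau$. The two bounds give $\mathbb P(Z\in A)\le\pi\le\frac12+5\tau$. ∎

### D.4 Proof of Lemma 4

Let $\Lambda=\|\theta\|^2$. If $\Lambda<\frac12\log d$, the first two claims are immediate, so assume otherwise.

Put $\bar\theta=\theta/\|\theta\|$, and write the matrix of $B_1$ as $X=h\bar\theta^\top+W$. Here $h=\sqrt\Lambda\,s+\mathcal N(0,I_b)$, and the rows of $W$ are standard Gaussian on $\bar\theta^\perp$. Then $XX^\top=hh^\top+WW^\top$. By (7), with probability $1-O(\exp(-b))$,
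$$\|h\|^2\ge b\Lambda/2,\qquad E:=\|WW^\top-dI\|\lesssim\sqrt{bd}\le2b\Lambda/\sqrt{C_0}.$$
For large $C_0$ and $d$, this gives $E\le\min\{b\Lambda/8,\,d\}$.

Let $\hat s$ be the unit left singular vector paired with $e$. Comparing its Rayleigh quotient with that of $h/\|h\|$ yields
$$\langle h,\hat s\rangle^2\ge\|h\|^2-2E\ge b\Lambda/4.$$
The vector $e$ is proportional to $\langle h,\hat s\rangle\bar\theta+W^\top\hat s$, and $\|W^\top\hat s\|^2\le2d$. The squared tangent of the angle between $e$ and $\theta$ is therefore at most $8d/(b\Lambda)$. It follows that $\|\theta_\perp\|^2\le8d/b\le\log^2d$ and
$$\alpha^2\ge\frac\Lambda{1+8d/(b\Lambda)}\ge\min\Big\{\frac\Lambda2,\frac{b\Lambda^2}{16d}\Big\}\ge\min\Big\{\frac{\log d}4,\frac{C_0}{64}\Big\}\ge9.$$

For the third claim, let $\theta$ be arbitrary and condition on $e$. The variable $\langle e,x\rangle^2$ has mean $\alpha^2+1$ and variance $4\alpha^2+2$. Hence
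$$\mathbb E|\hat\alpha^2-\alpha^2|\le\sqrt{(4\alpha^2+2)/b}.$$
Use $|\hat\alpha-\alpha|\le|\hat\alpha^2-\alpha^2|^{1/2}$ when $\alpha\le1$, and $|\hat\alpha-\alpha|\le|\hat\alpha^2-\alpha^2|/\alpha$ when $\alpha>1$. In both cases $\mathbb E|\hat\alpha-\alpha|\lesssim b^{-1/4}$. Markov's inequality completes the proof. ∎
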